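# Locally Cautious Optimism for Exploration with Few Irreversible Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for exploration in Reinforcement Learning typically multiply the number $N$ of state-action pairs by a horizon, such as the diameter $D$ of the environment. We show that only irreversible actions need to pay this factor. Consider a communicating MDP with nonnegative rewards whose positive transition probabilities are at least a known $p$. Suppose that, for all but $k$ pairs, the origin and the possible outcomes can be reached from one another within $\lambda\ge1$ expected steps. We propose Locally Cautious R-MAX (LCR), which with high probability halts after $\tilde O((\lambda^3N+kD)/(p\varepsilon^2))$ steps of a single trajectory and yields a policy earning a $1-\varepsilon$ fraction of the optimal average reward. LCR is not told $\lambda$, $k$, $D$, or which pairs are irreversible. For constant $\lambda$, and diameters between logarithmic and linear in the number of states, we prove a worst-case lower bound that matches up to logarithmic factors.

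## 1 Introduction

A model-based Reinforcement Learning agent must decide how many samples of each state-action pair to collect, and must then travel to collect them. PAC-MDP analysis [Kakade, 2003; Strehl *et al.*, 2009] bounds the cost of strategies such as R-MAX [Brafman and Tennenholtz, 2002] by a product of three factors: the number $N$ of pairs, the number of samples per pair (the *cautiousness*), and the cost of obtaining one sample.

These bounds are far above the times observed in practice. Zhang *et al.* [2015] proposed Increasingly Cautious Optimism (ICO), which raises the cautiousness gradually. They measured the time needed to discover a policy with 90% of the optimal average reward in slippery mazes with pits and flags. They also argued that noisy versions of deterministic tasks should have almost linear cost. However, their improved bound requires an external signal saying when to stop, depends on success probabilities that are measured rather than bounded, and retains a horizon factor on every pair.

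Later results also keep such a factor. The discounted bounds of Lattimore and Hutter [2014] are polynomial in $1/(1-\gamma)$. The online identification bound of Tuynman *et al.* [2024] scales as $ND^2/\varepsilon^2$ for additive error $\varepsilon$, where $D$ is the diameter. Bourel *et al.* [2020] introduced local diameters into regret analysis, but their bound after $t$ steps still contains $D\sqrt t$. The variance-dependent regret bound of Zamir *et al.* [2026] contains $N$ times the bias span. When reward comes from one distant goal, this term exceeds the total available reward until $t$ is of order $ND$, which can be quadratic in the size of a maze. Nearly linear bounds are known for *deterministic* graphs that are undirected or nearly Eulerian [Deng and Papadimitriou, 1999; Tovey and Koenig, 2003]. We know of no published counterpart for stochastic tasks with pits and resets.

In this paper, we provide one through the principle of Locally Cautious Optimism. Call a pair *irreversible* if its origin and outcomes cannot all be reached from one another within $\lambda$ expected steps. In a communicating MDP with nonnegative rewards, $k$ irreversible pairs, and positive transition probabilities at least a known $p$, our strategy LCR finds a policy of relative error $\varepsilon$ with high probability in

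$$\tilde O\!\left(\frac{\lambda^3N+kD}{p\,\varepsilon^2}\right)$$

steps. The bound holds for all $\lambda\ge1$ at once, and LCR produces its own halting signal.

We first prove this bound, together with a discounted guarantee that costs no factor of $1/(1-\gamma)$. We then remove the need to know $p$, at the price of giving up the halting signal. Finally, we show that for constant $\lambda$ the dependence on $N$, $k$, $D$, $p$ and $\varepsilon$ cannot be improved in the worst case beyond logarithms, and we apply the result to mazes.

## 2 Background

An MDP has finite sets of states $S$, with $|S|\ge2$, and actions $A$. Let $N=|S||A|$. Executing the pair $e=(s,a)$ leads to a state $s'$ drawn from $T_e$ and gives a deterministic reward $R_e(s')\ge0$. Both $T$ and $R$ are unknown. The agent follows one trajectory from an arbitrary start state. For a distribution $Q$ and a function $f$ on $S$, we write $Qf=\sum_yQ(y)f(y)$.

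A policy $\pi:S\to A$ has discounted value $V^\pi_\gamma$ and average reward $\rho^\pi(s)$. The optimal values are $V_\gamma^*$ and $\rho^*$. Every finite MDP has a *Blackwell optimal* policy, one that is optimal for all $\gamma$ near 1, and $(1-\gamma)V^\pi_\gamma\to\rho^\pi$ as $\gamma\to1$ [Puterman, 1994].

Let $d(x,X)$ be the least expected time to reach a state or set $X$ from $x$. It satisfies $d(x,X)\le d(x,y)+d(y,X)$. The diameter is $D=\max_{x,y}d(x,y)$. Throughout, we assume that:

- the MDP is *communicating*, that is, $D<\infty$, so $\rho^*$ does not depend on the state;
- every positive $T_e(y)$ is at least $p$.

The second assumption is common in statistical model checking [Ashok *et al.*, 2019].

**Definition 2.1.** For $e=(s,a)$, let $S_e$ consist of $s$ and the support of $T_e$. The *local diameter* of $e$ is $L_e=\max_{x,y\in S_e}d(x,y)$. Let $k_\lambda$ be the number of pairs with $L_e>\lambda$, and let

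$$C_M=\min_{\lambda\ge1}\,(\lambda^3N+k_\lambda D).$$

This local diameter is a per-pair variant of the one in [Bourel *et al.*, 2020].

We use one more standard fact [Puterman, 1994]. In a finite communicating MDP with rewards $c_e\ge0$, there are $g\ge0$ and $h:S\to\mathbb R$ with $g+h(s)=\max_a\{c_{s,a}+T_{s,a}h\}$. In particular, $h(s)\ge T_{s,a}h-g$ for every action. Summing this along a fastest policy from $x$ to $y$ gives

$$h(y)-h(x)\le g\,d(x,y).\tag{1}$$

## 3 Locally Cautious Optimism

A single level of cautiousness treats very different pairs alike. A small error in the dynamics of an ordinary move costs a fraction of a step. The same error next to a pit can cost that fraction of the diameter. Refining every pair separately is also expensive, because each change of plan may send the agent across the whole environment.

Locally Cautious Optimism treats the two kinds of pairs differently. Pairs that appear reversible share one level of cautiousness and are sampled in nearest-first order. A pair is *watched* once even the most optimistic model shows it to be irreversible, and it then receives its own increasing cautiousness. If watching becomes too expensive, the common level is raised. Known pairs may then become unknown again, as in ICO.

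### 3.1 Locally Cautious R-MAX (LCR)

Given $\varepsilon,\delta\in(0,1)$ and $p$, set

$$\eta=\frac{\varepsilon}{150},\qquad K=\left\lceil\frac{12}{p\eta^2}\ln\frac{28N^2}{p^2\delta}\right\rceil.$$

Each pair has a sample count $n(e)$ and a cautiousness $u_e\in\{0,1,2,4,\dots\}$. If $u_e=0$, its confidence set $\mathcal C_e$ contains all distributions on $S$. Otherwise, let $\bar T_e$ be the empirical distribution of its first $Ku_e$ samples. Then $\mathcal C_e$ contains the distributions $Q$ with

$$|Q(y)-\bar T_e(y)|\le\frac{\eta}{\sqrt{u_e}}\,\bar T_e(y)\quad\text{for all }y.$$

In this case, any $Q,Q'\in\mathcal C_e$ satisfy

$$|Q(y)-Q'(y)|\le\frac{3\eta}{\sqrt{u_e}}\,Q'(y).\tag{2}$$

Following Jaksch *et al.* [2010], the *optimistic model* lets the agent choose, at every step, both an action and a distribution in its confidence set. The sets are polytopes, so this is effectively a finite MDP. Let $\tilde d$ denote its least expected hitting times. For $u_e\ge1$, define $\tilde L_e$ like $L_e$, using $\tilde d$ and the support of $\bar T_e$.

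LCR maintains a scale $\lambda$, a diameter estimate $\Delta$, and a set $W$ of watched pairs. These determine the status of each pair and its next cautiousness $u_e^+$:

| Status | Condition | $u_e^+$ |
|---|---|---|
| *new* | $u_e=0$ | $1$ |
| *unknown* | $e\notin W$ and $1\le u_e<\lambda^2$ | $\lambda^2$ |
| *known* | $e\notin W$ and $u_e\ge\lambda^2$ | $\infty$ |
| *watched* | $e\in W$ | $2u_e$ if $u_e<\Delta$, otherwise $\infty$ |

A watched pair with $u_e<\Delta$ carries the bonus $c_e=\Delta/u_e$. All other pairs have $c_e=0$. When no pair is new or unknown, LCR maximizes the optimistic average bonus by solving

$$g+h(s)=\max_{a,\;Q\in\mathcal C_{s,a}}\{c_{s,a}+Qh\}.\tag{3}$$

**Algorithm 1** Locally Cautious R-MAX$(\varepsilon,\delta,p)$

Initialize $\lambda\leftarrow1$, $\Delta\leftarrow1$, $W\leftarrow\varnothing$, and $u_e\leftarrow0$ for all $e$. Then repeat:

1. Observe the state $s$. Let $X$ be the set of states with a new or unknown action.
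2. If $s\in X$, choose such an action $a$. This step is a *trial*.
3. If $s\notin X\ne\varnothing$, choose $a$ attaining $\min_{a,\,Q\in\mathcal C_{s,a}}Q\tilde d(\cdot,X)$.
4. If $X=\varnothing$, solve Equation 3. If $g\le1$, **halt** and return $\bar T$ with the observed rewards. Otherwise choose $a$ attaining the maximum.
5. Execute $e=(s,a)$ and store the sample.
6. If $n(e)\ge Ku_e^+$, perform a *review*:
   - Set $u_e\leftarrow u_e^+$, and recompute $\mathcal C_e$ and $\tilde d$.
   - Set $\Delta\leftarrow\max\{\Delta,\max_{x,y}\tilde d(x,y)\}$.
   - Add to $W$ all non-new pairs $e'$ with $\tilde L_{e'}>\lambda$.
   - While $|W|\Delta>\lambda^3N$, double $\lambda$ and reset $W$ to the non-new pairs $e'$ with $\tilde L_{e'}>\lambda$.

The solution of Equation 3 is kept fixed between reviews. LCR aborts if an optimistic hitting time is infinite.

Collecting samples along optimistic shortest paths was proposed by Tarbouriech *et al.* [2021]. Bonuses inversely proportional to the sample count were used by Ménard *et al.* [2021].

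### 3.2 Sample Complexity Analysis for LCR

We state the main theorem first. We then establish three lemmas, and use them to bound the halting time and the error of the returned model.

**Theorem 3.1.** *Let $M$ be a communicating MDP with nonnegative rewards whose positive transition probabilities are at least $p$. With probability at least $1-\delta$, LCR$(\varepsilon,\delta,p)$ halts within*

$$O\!\left(\frac{C_M}{p\,\varepsilon^2}\,\log(2D)\,\log\frac{N}{p\delta}\right)$$

*steps and returns a model with both of the following properties.*

*(i) For every $\gamma\in[0,1)$, every $\gamma$-optimal policy $\pi$ of the model satisfies $V^\pi_\gamma\ge V^*_\gamma-\varepsilon\|V^*_\gamma\|_\infty$ in $M$.*

*(ii) Every Blackwell optimal policy $\pi$ of the model satisfies $\rho^\pi(s)\ge(1-\varepsilon)\rho^*$ in $M$ for all $s$.*

If the agent follows the policy in (i) after halting, the same bound applies to its sample complexity of exploration at accuracy $\varepsilon\|V_\gamma^*\|_\infty$.

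**Lemma 3.2.** *With probability at least $1-\delta/2$, we have $T_e\in\mathcal C_e$ for all $e$ at all times. As long as this has held,*

$$\tilde d\le d,\qquad\Delta\le D,\qquad\lambda<2D,\qquad\lambda^3N\le8C_M.$$

*Proof.* Suppose the confidence sets have so far contained $T$. Then $\tilde d\le d$ and $\Delta\le D$. Also, $\bar T_e$ and $T_e$ have the same support whenever $u_e\ge1$. Hence every watched pair has $L_e>\lambda$.

The scale is therefore doubled from $\lambda$ only if $\lambda^3N<k_\lambda D$. This implies $\lambda<D$. It also implies $\lambda^3N\le C_M$. Indeed, let $\lambda_0$ attain $C_M$. Either $\lambda\le\lambda_0$, or $\lambda^3N<k_{\lambda_0}D$. This proves the four inequalities, and shows that the next review uses a cautiousness of at most $4D^2$.

Now draw the samples of every pair in advance. Fix a pair $e$, a possible outcome $y$, and a power of two $u\le4D^2$. By the Chernoff bound, the frequency of $y$ among the first $Ku$ samples has relative error at most $\eta/(2\sqrt u)$, except with probability $2e^{-Kp\eta^2/12}$. If this holds for every $y$, then $T_e\le2\bar T_e$, and so $T_e\in\mathcal C_e$.

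Repeatedly attempting a shortest sequence of possible transitions shows that $D\le|S|p^{-|S|}$. There are thus at most $2\log_2D+3\le7N/p$ values of $u$. Each pair has at most $1/p$ outcomes. A union bound and induction over the reviews complete the proof. □

The next lemma controls both travel time and planning error. It bends a value function slightly, so that concavity absorbs most of the error at watched pairs. It can be seen as a one-step form of the total variance arguments of Azar *et al.* [2013] and Lattimore and Hutter [2014].

For $0<F\le2\Delta$, call $f:S\to[0,F]$ *$F$-admissible* if $|f(y)-f(s)|\le2\lambda$ whenever $e=(s,a)$ is known and $\bar T_e(y)>0$. Define

$$\phi(z)=z-\frac{\eta z^2}{2F}.$$

On $[0,F]$ we have $1-\eta\le\phi'\le1$ and $0\le z\phi'(z)\le\phi(z)\le z$.

**Lemma 3.3.** *Let $f$ be $F$-admissible, let $e=(s,a)$ be known or watched, and put $\xi=f-f(s)$. For all $Q,Q'\in\mathcal C_e$,*

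$$Q'\phi(f)-\phi(f(s))\le\phi'(f(s))\,Q\xi+18\eta+9\eta\frac F\Delta c_e-\frac{\eta}{4F}Q'\xi^2.$$

*Proof.* Write $w=Q'\xi^2$. Since $\phi$ is quadratic, the left side equals $\phi'(f(s))Q'\xi-\eta w/(2F)$. By Equation 2 and the Cauchy–Schwarz inequality,

$$|Q'\xi-Q\xi|\le3\eta\sqrt{w/u_e}.$$

If $e$ is known, then $w\le4\lambda^2$ and $u_e\ge\lambda^2$, so this error is at most $6\eta$. If $e$ is watched, we use

$$3\eta\sqrt{w/u_e}\le\frac{\eta w}{4F}+\frac{9\eta F}{u_e}.$$

The last term is at most $18\eta$ when $u_e\ge\Delta$, and equals $9\eta(F/\Delta)c_e$ otherwise. □

The third lemma is the nearest-neighbor argument of Rosenkrantz *et al.* [1977], applied to hitting times.

**Lemma 3.4.** *Let $B=\sum_eL_e$. Then $D\le B\le C_M$. Moreover, for any distinct states $x_1,\dots,x_{q+1}$,*

$$\sum_{i=1}^q\min_{j>i}d(x_i,x_j)\le2B\ln|S|.$$

*Proof.* For every $\lambda\ge1$ we have $B\le\lambda N+k_\lambda D$, so $B\le C_M$.

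Consider the metric $\max\{d(x,y),d(y,x)\}$, and fix a root state. Join every other state to its successor on a shortest sequence of possible transitions to the root. These edges come from distinct pairs, so they form a spanning tree of length at most $B$. Thus $D\le B$, and some closed tour of length at most $2B$ visits all states.

Let $r$ be the $l$-th largest term of the sum. The states giving the $l$ largest terms, together with $x_{q+1}$, are pairwise at least $r$ apart. Hence $(l+1)r\le2B$. Summing over $l$ gives the claim. □

*Proof of Theorem 3.1: halting time.* We follow the run until some confidence set first fails to contain $T_e$. By Lemma 3.2, with probability at least $1-\delta/2$ this never happens.

*A potential.* Between reviews, define

$$f=\tilde d(\cdot,X)\ \text{ if }X\ne\varnothing,\qquad f=\frac{\max h-h}{g}\ \text{ if }X=\varnothing\text{ and }g>1.$$

In both cases $\min f=0$ and $f(x)-f(y)\le\tilde d(x,y)$. The second case uses Equation 1 in the optimistic model. Known pairs have $\tilde L_e\le\lambda$, so $f$ is $\Delta$-admissible. With $F=\Delta$, call $\phi(f(s))$ the *potential* at the current state $s$. It is nonnegative and initially zero. We set it to zero on halting.

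At a step that is not a trial, the executed pair $e$ is known or watched. The distribution $Q$ selected in line 3 or 4 satisfies $Q\xi\le c_e-1$. Let $Z$ be the change in potential caused by the transition, before any review, and let $\alpha=\eta/(4D)$. We have $|Z|\le|\xi(s')|\le D$. Conditionally on the past, Lemma 3.3 with $Q'=T_e$ gives

$$\mathbb EZ\le2c_e-\tfrac12-\alpha\,\mathbb EZ^2.$$

Since $e^z\le1+z+z^2$ for $z\le1$, it follows that $\mathbb Ee^{\alpha(Z+1/2-2c_e)}\le1$. The product of these exponentials over the non-trial steps is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta/2$, the number $\tau'$ of non-trial steps always satisfies

$$\frac{\tau'}2\le2\sum c_e-\sum Z+\frac{4D}\eta\ln\frac2\delta,\tag{4}$$

where the sums range over those steps. The potential is nonnegative, so $-\sum Z$ is at most the total increase of potential caused by trials and reviews.

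Call a maximal period with constant $\lambda$ a *level*, and let $\Lambda=2+\log_2D$. By Lemma 3.2 there are at most $\Lambda$ levels, and the sum of $\lambda^3N$ over them is $O(C_M)$. Within a level, $W$ and $\Delta$ only grow, $X$ only shrinks, and $|W|\Delta\le\lambda^3N$.

*Trials.* A trial starts at potential zero and ends at potential at most $\tilde d(s',s)$. Each pair has at most $K$ trials while new, each raising the potential by at most $L_e$. It has at most $K\lambda^2$ trials per level while unknown, each raising the potential by at most $\lambda$. The number of trials and their total increase are therefore both $O(KC_M)$.

*Bonuses.* For a given value of $u_e$, a pair is executed with positive bonus at most $Ku_e$ times, each time collecting $\Delta/u_e$. At most $\Lambda$ values of $u_e$ allow a positive bonus. A level thus contributes at most $K\Lambda\lambda^3N$, and $\sum c_e=O(K\Lambda C_M)$.

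*Reviews.* We bound each increase by the new potential. There are three cases.

1. The review changes $\lambda$ or empties $X$. There are at most $2\Lambda$ such reviews, each contributing at most $D$.

2. Otherwise, suppose a watched pair triggered it. Each watched pair does so at most $\Lambda$ times, and the new potential is at most $\Delta$. A level contributes at most $\Lambda\lambda^3N$.

3. Otherwise, the review follows a trial of a pair $e=(s,a)$ and leaves a nonempty set $X'$. The new potential is at most $L_e+d(s,X')$. Each pair triggers at most two such reviews per level, so the first terms sum to at most $2B$ per level.

   The second term vanishes unless $s$ leaves $X$. List the states that leave in this way during one level as $x_1,\dots,x_q$, and take $x_{q+1}$ from the set remaining after $x_q$ leaves. The set remaining after $x_i$ leaves contains every $x_j$ with $j>i$. By Lemma 3.4, the second terms sum to at most $2B\ln|S|$ per level.

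Since $D\le B\le C_M$ and $K\ge\ln|S|$, reviews contribute $O(K\Lambda C_M)$ in total. The last term of Equation 4 is $O(KC_M)$. Hence the run takes $O(K\Lambda C_M)$ steps. It does not abort, because $\tilde d\le d$. □

*Proof of Theorem 3.1: accuracy.* Work on the event of Lemma 3.2, at the moment of halting. Every pair is known or watched, and $g\le1$. Call a transition kernel *plausible* if all its rows lie in the confidence sets. Both $T$ and $\bar T$ are plausible. By Equations 1 and 3, every plausible $Q'$ satisfies

$$c_e\le1+h(s)-Q'_eh\ \text{ for all }e=(s,a),\qquad h(y)-h(x)\le\tilde d(x,y).\tag{5}$$

*Step 1: hitting times.* We claim that the hitting times of every plausible $Q'$ satisfy

$$d_{Q'}(x,y)\le2\max\{\tilde d(x,y),\tilde d(y,x)\}.\tag{6}$$

Take $f=\tilde d(\cdot,y)$ and $F=\Delta$. At every state other than $y$, some action $e$ and some $Q\in\mathcal C_e$ give $Q\xi=-1$. Follow these actions under $Q'$. By Lemma 3.3 and Equation 5, the bounded function $U=\phi(f)+9\eta h$ falls in expectation by at least $1-28\eta$ per step. Therefore $y$ is reached in finite expected time, and optional stopping gives

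$$d_{Q'}(x,y)\le\frac{U(x)-U(y)}{1-28\eta}\le\frac{\tilde d(x,y)+9\eta\,\tilde d(y,x)}{1-28\eta}.$$

This implies Equation 6.

*Step 2: transferring a policy.* Let $Q$ and $Q'$ be plausible, and fix $\gamma$. Let $\pi$ be optimal under $Q$, with value $V$, and put $v=\|V\|_\infty$. We claim that its value $V'$ under $Q'$ satisfies

$$V'\ge V-49\eta v.\tag{7}$$

We may assume $v>0$. Put

$$H=\frac1{1-\gamma},\qquad f=H\Big(1-\frac Vv\Big),\qquad F=\min\{H,2\Delta\}.$$

Rewards are nonnegative and $\gamma^t\ge1-t/H$. Traveling from $x$ to $y$ and then acting optimally therefore shows that $V(x)\ge V(y)-v\,d_Q(x,y)/H$. That is, $f(x)-f(y)\le d_Q(x,y)$. Since $\min f=0$ and $f\le H$, Equation 6 shows that $f$ is $F$-admissible.

For $e=(s,\pi(s))$, the Bellman equation reads

$$\gamma Q_ef-f(s)=\frac HvQ_eR_e-1.$$

Multiply Lemma 3.3 by $\gamma$, and subtract $(1-\gamma)\phi(f(s))$ from both sides. Using $\phi(z)\ge z\phi'(z)$ and then Equation 2, we get

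$$\begin{aligned}\gamma Q'_e\phi(f)-\phi(f(s))&\le\phi'(f(s))\Big(\frac HvQ_eR_e-1\Big)+18\eta+9\eta\frac F\Delta c_e\\&\le(1+3\eta)\frac HvQ'_eR_e-1+19\eta+9\eta\frac F\Delta c_e.\end{aligned}$$

Sum this along $\pi$ under $Q'$, with weights $\gamma^t$. The left side telescopes to $-\phi(f(s))\ge-f(s)$. By Equation 5, $h$ has range at most $\Delta$, and the expected discounted sum of bonuses is at most $H+\Delta$. Also $(F/\Delta)(H+\Delta)\le3H$. Therefore

$$-f(s)\le(1+3\eta)\frac HvV'(s)-H+46\eta H.$$

This rearranges to $(1+3\eta)V'(s)\ge V(s)-46\eta v$. Since $V'\ge0$ and $V\le v$, Equation 7 follows.

*Step 3: conclusion.* Let $\bar V$ be the optimal value under $\bar T$, and let $\pi$ attain it. Applying Equation 7 in both directions gives

$$\bar V\ge V_\gamma^*-49\eta\|V_\gamma^*\|_\infty,\qquad V_\gamma^\pi\ge\bar V-49\eta\|\bar V\|_\infty.$$

The second inequality implies $\|\bar V\|_\infty\le2\|V_\gamma^*\|_\infty$. Hence $V_\gamma^\pi\ge V_\gamma^*-147\eta\|V_\gamma^*\|_\infty$, which proves (i). For a Blackwell optimal policy of the model, multiply (i) by $1-\gamma$ and let $\gamma\to1$. This proves (ii). □

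### 3.3 LCR without Knowledge of $p$

The parameter $p$ can itself be handled by increasing cautiousness, using restarts in the manner of Luby *et al.* [1993]. In round $i=1,2,\dots$, run LCR afresh for each guess $2^{-1},\dots,2^{-i}$ of $p$. Give each run confidence parameter $\delta/(2i^3)$ and at most $2^i$ steps. Retain a model returned under the smallest guess for which a run has halted so far.

**Corollary 3.5.** *Under the assumptions of Theorem 3.1, with probability at least $1-\delta$, the retained model satisfies (i) and (ii) at all times after $\tilde O(C_M/(p\varepsilon^2))$ steps.*

*Proof.* The confidence parameters sum to less than $\delta$. So, with probability at least $1-\delta$, the conclusion of Theorem 3.1 holds for every run whose guess is at most $p$.

One such guess lies in $[p/2,p]$. Its run halts in a round $i$ with $2^i=\tilde O(C_M/(p\varepsilon^2))$. The first $i$ rounds take at most $i2^{i+1}$ steps. Afterwards, the retained model always comes from a guess of at most $p$. □

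This version does not announce when its model has become accurate.

## 4 Tightness and Application

This section has two parts. The first shows that both terms of the bound are needed. The second evaluates the bound on mazes.

### 4.1 A Matching Lower Bound

The proof hides one slightly better action among many, as in the bandit lower bound of Auer *et al.* [2002].

**Theorem 4.1.** *Let $0<\varepsilon\le1/8$ and $0<p\le1/4$. Take integers $|A|\ge4$, $2\le b\le\ell\le2^b$, and $2\le k\le2^b(|A|-3)$. There is a family of MDPs with $2^{b+1}-1+\ell$ states, $\ell\le D\le2\ell$, $k_1\le k$, and positive transition probabilities at least $p$, for which the following holds. If a strategy outputs after $\tau$ steps a policy with $\rho^\pi\ge(1-\varepsilon)\rho^*$, with probability at least $3/4$ on every member, then*

$$\tau=\Omega\!\left(\frac{N+k\ell}{p\,\varepsilon^2}\right).$$

*Proof.* Attach a corridor $z_1,\dots,z_\ell$ by $z_1$ to the root of a complete binary tree of depth $b$. The agent starts at $z_\ell$. Three actions allow deterministic movement along all edges, in both directions. The other actions leave the state unchanged, except for certain actions at the leaves, called *arms*. Only arms give reward. There are two types of MDP.

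- In the first type, all $J=2^b(|A|-3)$ spare leaf actions are arms. An arm with parameter $q$ moves to the parent with probability $q$ and reward 1. Otherwise it stays, with reward 0.
- In the second type, $J=k$ of them are arms. An arm moves to $z_\ell$ with probability $q$ and reward 1. Otherwise it moves to $z_{\ell-1}$, with reward 0.

One special arm has $q=p(1+4\varepsilon)$, and all others have $q=p$. Only arms of the second type have $L_e>1$. The diameter lies between $\ell$ and $2\ell$.

Started at $z_\ell$, a policy either earns nothing or uses a single arm forever. In the latter case its average reward is $q/(t+q)$, where $t=1$ for the first type and $t=\ell+b$ for the second. An ordinary arm therefore earns at most a fraction

$$\frac{1+\varepsilon}{1+4\varepsilon}<1-\varepsilon$$

of what the special arm earns. A successful policy thus identifies the special arm.

Within $\tau$ steps the agent makes at most $n$ pulls, where $n=\tau$ for the first type and $n=\tau/\ell$ for the second. Let $\mathbb P_i$ be the law of the run when arm $i$ is special, and $\mathbb P_0$ its law when no arm is. Let $n_i$ count the pulls of arm $i$. With $q=p(1+4\varepsilon)$, the chain rule gives

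$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{(q-p)^2}{q(1-q)}\,\mathbb E_0n_i\le26p\varepsilon^2\,\mathbb E_0n_i.$$

By Pinsker's and Jensen's inequalities,

$$\frac34\le\frac1J\sum_i\mathbb P_i(\text{the policy selects arm }i)\le\frac1J+\sqrt{\frac{13p\varepsilon^2n}{J}}.$$

Since $J\ge2$, we get $n\ge J/(208p\varepsilon^2)$. The first type has $J\ge N/12$, so $\tau=\Omega(N/(p\varepsilon^2))$. The second gives $\tau=\Omega(k\ell/(p\varepsilon^2))$. □

### 4.2 Mazes with Pits and Flags

In the ComplexMaze domain of Zhang *et al.* [2015], a state consists of a cell and a set of collected flags. A move goes in the chosen direction with probability $0.9$, and we take each perpendicular slip to have probability $0.05$. Pits and the goal return the agent to the start.

Consider such a maze with $n$ cells, of which $\sigma$ are pits, flags or the goal, and $j$ are flags. Assume that its reachable states communicate. Let $r=3+\lceil\log_9D\rceil$. Take a pair $e$ whose cell is at grid distance more than $r+1$ from all $\sigma$ special cells. Any $x,y\in S_e$ are at most two moves apart.

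From $x$, head for $y$ along shortest paths, and stop when the maze distance to $y$ is $0$ or $r$. No special cell is met. At each step the distance falls by one with probability at least $0.9$, and otherwise rises by at most one. The expected duration is therefore at most $2.5$. Moreover, $9^{\text{distance}}$ is a supermartingale, so distance $r$ is reached with probability at most $81/9^r\le1/D$. Hence $L_e\le2.5+1<4$.

It follows that $k_4=O(2^j\sigma\log^2(2D))$, and LCR halts within

$$\tilde O\!\left(\frac{2^j(n+\sigma D)}{\varepsilon^2}\right)$$

steps with high probability. If $\sigma$ is bounded and $D=O(n)$, a policy with 90% of the optimal average reward is found in $\tilde O(n)$ steps, whatever the layout of the walls.

## 5 Conclusion and Discussion

We have shown that, in communicating MDPs with nonnegative rewards and transition probabilities bounded below, the diameter needs to be paid only for irreversible pairs. When all other pairs have constant local diameter, the worst-case cost is $\tilde\Theta((N+kD)/(p\varepsilon^2))$ in the parameter range of Theorem 4.1. LCR attains it without being told which pairs are irreversible. Since LCR never consults rewards while exploring, its transition model serves all nonnegative reward functions at once.

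Our guarantees concern LCR rather than the original ICO strategies, and they do not cover non-communicating MDPs. The constants are large, and we have not tested LCR empirically. We also do not claim that the factor $\lambda^3$ is optimal. It would be interesting to know whether $C_M$ can be replaced by $N+\sum_e\min\{L_e^2,D\}$, which would charge every pair at its own scale.
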